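# BEAT: Side Information Is Free in Gaussian Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances, trees and covariates can reveal signals that the Benjamini–Hochberg procedure (BH) misses. When they mislead, the methods that use them can lose power or error control. We show that this risk is avoidable for independent one-sided Gaussian tests. Our construction, Budget Exchange and Audited Testing (BEAT), is built around an arbitrary discovery algorithm. For every number of hypotheses and every parameter, it controls the false discovery rate at level $\alpha$ and rejects each hypothesis with at least the probability that BH does at that level. It also attains the algorithm's threshold for consistent discovery, up to a factor arbitrarily close to one. This holds for every signal structure and any number of signals when the signal strength diverges, however slowly. It holds at constant strength when the number of signals is superlogarithmic. The key step rearranges the BH rejections so that every rejection probability rises while an error budget is released, and this budget survives in the sparse limit. We prove that no procedure that always retains the BH rejections has the same guarantees.

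**Keywords:** multiple testing, false discovery rate, side information, inadmissibility, aggregation tree

## 1. Introduction

Large testing problems often come with information about where the signals lie. Distance Assisted Recursive Testing (DART; Li et al., 2023) uses distances between hypotheses. It first applies a BH-type rule and then adds discoveries by pooling neighbors on a tree. Its false discovery rate (FDR) control is asymptotic and requires informative distances. Its authors ask for finite-sample control, and for a method that stays valid when the distances mislead but gains power when they help. Their follow-up, DART2 (Li and Xie, 2024), also aims never to have less power than BH (Benjamini and Hochberg, 1995). Its FDR guarantee remains asymptotic and assumes sparse signals.

These aims raise a basic question. Can one procedure control the FDR exactly, lose nothing to BH at any parameter, and obtain the whole benefit of useful side information? The obstacle is that BH leaves almost no error budget. With $m$ hypotheses and $m_1$ signals, its FDR is exactly $\alpha(1-m_1/m)$.

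We answer the question affirmatively in the Gaussian sequence model. BEAT has two stages. Stage I withdraws BH rejections on certain rare events and adds rejections on others. Every hypothesis gains rejection probability, yet an error budget is released. Stage II runs an arbitrary algorithm on a slightly noisy copy of the data, audits its output, and spends the budget on adding that output. The algorithm needs no validity of its own. For instance, it may try many trees and keep the longest list. As in the phenomenon of Stein (1956), a standard rule is improved everywhere, and greatly so near a freely chosen structure.

Three lines of earlier work are relevant.

- *Testing with side information.* Weighted BH (Genovese et al., 2006), AdaPT (Lei and Fithian, 2018) and cross-weighting (Ignatiadis and Huber, 2021) control the FDR in finite samples. They do not guarantee the power of BH at every parameter.

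- *Improvements of BH.*

  a) *Enlarging the rejection set.* Minimally adaptive BH (Solari and Goeman, 2017) and closed BH (Goeman, 2026) always contain the BH set; see also Ramdas (2026). The two coincide when the former makes fewer than $\sqrt m$ rejections, and they are then no more powerful than BH at level $\alpha m/(m-1)$. Theorem 6 shows that no valid procedure containing BH can match BEAT, even when BH makes a discovery.

  b) *Decision theory.* Cohen and Sackrowitz (2005) prove that step-up tests are inadmissible for losses that count errors, without an FDR constraint. Rosset et al. (2022) optimize a chosen power criterion under FDR control. We require domination at all parameters simultaneously.

- *Selection followed by validation.* Stage II uses Gaussian data splitting (Rasines and Young, 2023; Leiner et al., 2025). Its audit counts unremarkable statistics, following Storey (2002) and Meinshausen and Rice (2006). It also uses the dilution of errors by true discoveries, discussed by Finner and Roters (2001). What is new is the exchange in Stage I and the proof that it can pay for the audit.

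## 2. Preliminaries

We observe independent $X_i\sim \mathrm N(\theta_i,1)$, $i\in[m]$, with $\theta\in[0,\infty)^m$. The null set is $\Omega_0=\{i:\theta_i=0\}$, and its complement is $\Omega_1$. Their sizes are $m_0$ and $m_1$. Side information is fixed and arbitrary. For a possibly randomized rejection set $R$, let

$$\mathrm{FDP}(R)=\frac{|R\cap\Omega_0|}{|R|\vee1},\qquad \mathrm{FDR}_\theta(R)=\mathrm E_\theta\,\mathrm{FDP}(R),\qquad \mathrm{Pow}_\theta(R)=\frac{\mathrm E_\theta|R\cap\Omega_1|}{m_1\vee 1}.$$

Fix $\alpha\in(0,1/4]$ and put $a=\alpha/m$. Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. We measure P-values in units of $a$:

$$x_i=\bar\Phi(X_i)/a,\qquad z_x=\bar\Phi^{-1}(ax),\qquad z=z_1 .$$

Let $N(x)=|\{i:x_i\le x\}|$, and let $N_0(x)$ count only the nulls. The BH count and BH set are

$$r=\max\{j\in\{0,\dots,m\}:N(j)\ge j\},\qquad B=\{i:x_i\le r\}.$$

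Then $|B|=r$ and, at any level in $(0,1)$,

$$\mathrm{FDR}_\theta(B)=\alpha-m_1a \tag{1}$$

(Benjamini and Yekutieli, 2001; Finner and Roters, 2001).

**Definition 1.** A procedure $R$ is *valid* if $\mathrm{FDR}_\theta(R)\le\alpha$ for all $\theta$. It *dominates BH* if $\mathrm P_\theta(i\in R)\ge \mathrm P_\theta(i\in B)$ for all $\theta$ and all $i$.

Changing one P-value can change $r$ greatly. We therefore also use

$$\Psi=\Big\lceil\sup_{x\ge0}\{N(x)-x/3\}\Big\rceil .$$

Lowering one P-value increases $\Psi$ by zero or one. Also $r\le 3\Psi/2$, because $r\le N(r)\le r/3+\Psi$.

## 3. BEAT Algorithm Description

Stage I turns $B$ into a set $B^\circ$ without using side information (Section 3.1). Stage II adds audited discoveries (Section 3.2).

### 3.1 Exchanging Rejections

Set $\eta=10^{-6}$, $\kappa=\eta/30$ and $J=\lceil\log^2m\rceil$. For $\psi\in\{0,\dots,J\}$ and $k\in\{0,\dots,2\psi\}$, define

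$$n=n_\psi=\frac{2(\psi+1)}\eta,\qquad d=n-k,\qquad M=\frac n{2k+4},\qquad w=\frac{2^{-\psi}\kappa^k}{32n}.$$

Note that $k+2\le\eta n$. Define the cells $I_j=(n-j\eta,\;n-(j-1)\eta]$ for $j\ge0$.

A *pattern* $\sigma=(K;i_1,\dots,i_d)$ consists of a set $K$ of $k$ indices and a sequence of $d$ other distinct indices. Write $D=\{i_1,\dots,i_d\}$. Each event in Table 1 imposes the listed positions and two further requirements:

- $x_l\le k$ for all $l\in K$;
- the indices outside $K\cup D$ are *quiet*, meaning that their $h$th smallest value exceeds $n+h$ for every $h$.

| Move | Probability | Event | $x_{i_j}$ lies in | $x_{i_h}$, $h\ne j$, lies in | $B$ | $B^\circ$ |
|---|---|---|---|---|---|---|
| withdrawal | $w$ | $W_\sigma$ | $I_j$ | $I_h$ | $K\cup D$ | $K$ |
| upper move $j$ | $2w$ | $U_{\sigma,j}$ | $I_0$ | $I_h-1$ | $(K\cup D)\setminus\{i_j\}$ | $K\cup D$ |
| lower move $j$ | $w/M^2$ | $L_{\sigma,j}$ | $(k+1,k+1+\eta]$ | $I_h+1$ | $K$ | $K\cup\{i_j\}$ |

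*Table 1: The moves for a pair $(\psi,k)$. There is one withdrawal, and one upper and one lower move for each $j\in[d]$.*

The column for $B$ follows from the definition of BH. In the last row, the $h$th largest shifted value has overall rank $n+1-h$ and exceeds $n+1-(h+1)\eta\ge n+1-h$.

**Algorithm 1 (exchange).** Independently of the data, draw at most one move, with the probabilities in Table 1. If its event occurs for some pattern, output the listed $B^\circ$. Otherwise output $B^\circ=B$.

For a given move, different patterns have disjoint events, so the output is well defined. The move probabilities sum to at most $\sum_{\psi,k}4nw\le1/2$.

### 3.2 Auditing an Arbitrary Algorithm

Let $\mathcal A$ be any measurable algorithm that maps $m$ statistics and the side information to a subset of $[m]$. If it is randomized, we condition on its seed. Fix $\varepsilon\in(0,1)$ and put $\rho=\sqrt{1-\varepsilon^2}$. Define

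$$C=\frac2\eta\log\frac{4e^{15}}{\alpha\eta\kappa},\qquad C'=2C+3,\qquad \gamma=\frac{\alpha e^{-C'}}{96},\qquad \beta(\psi)=\max\{e^{-C(\psi+1)},m^{-2}\}.$$

**Algorithm 2 (audit and addition).**

1. Draw $Z\sim\mathrm N(0,I_m)$. Set $X'=\rho X+\varepsilon Z$, $Y=\varepsilon X-\rho Z$ and $A=\mathcal A(X')$.
2. For $l\in\mathbb Z$, let $c_l=|\{i\in A:Y_i\le l\}|$. For $\delta\in(0,1)$, set
$$\bar V(\delta)=\min_{l\in\mathbb Z}\max\Big\{v\in\{0,\dots,|A|\}:\mathrm P\{\mathrm{Bin}(v,\Phi(l))\le c_l\}>2^{-|l|}\delta/3\Big\}.$$
3. Let $A^+=\{i\in A:x_i>r\vee J\}$ and $u=|A^+|$. Let $Q$ be the largest $q\in\{0,\dots,m\}$ such that
$$\bar V\big(\beta(2q)/8\big)\le\frac{\gamma u^2}{u+q+1}. \tag{2}$$
4. Set $p=\exp\{-C'(\Psi-Q)_+\}$. If $u=0$ or no $q$ satisfies (2), set $p=0$.
5. Output $R=B^\circ\cup A^+$ with probability $p$, and $R=B^\circ$ otherwise.

The vectors $X'\sim\mathrm N(\rho\theta,I_m)$ and $Y\sim\mathrm N(\varepsilon\theta,I_m)$ are independent, and $X=\rho X'+\varepsilon Y$. The quantity $\bar V(\delta)$ is an upper confidence bound for $V=|A\cap\Omega_0|$.

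### 3.3 A Toy Example to Illustrate the Exchange

Suppose all hypotheses are null and $k=0$. All events in Table 1 then have the same probability, and the FDP is one whenever anything is rejected.

The withdrawal lowers the FDP from one to zero. The upper moves return twice the lost rejection probability to each hypothesis. They cost nothing, since the FDP is already one. The $n$ lower moves together cost only $n/M^2=16/n$ times the saving. They are needed for very strong signals, which rarely reach $I_0$. The main work is to show that this accounting survives at every $\theta$.

### 3.4 Tuning Parameter Selection

The only free parameter is $\varepsilon$. If $\theta$ scales with the square root of the sample size, the audit uses a fraction $\varepsilon^2$ of the sample. Choose $m_*=m_*(\alpha,\varepsilon)$ so that all $m\ge m_*$ satisfy

$$\begin{gathered}z\ge1,\qquad z_{2n_J}\ge z/2,\qquad n_J\le m/4,\qquad \log J\le\varepsilon z_J/6,\\ e^{-CJ}\le m^{-2}\le\min\{a/2,\;e^{-C}/4\},\qquad (m+1)e^{-\alpha J/32}\le m^{-2}/4 .\end{gathered}\tag{3}$$

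This is possible because $z$, $z_J$ and $z_{2n_J}$ are all asymptotic to $\sqrt{2\log m}$. For $m<m_*$, BEAT returns $B$.

## 4. Validity and Power

**The released budget.** Stage I alone improves on BH.

**Lemma 2.** *Let $m\ge m_*$. The following hold for every $\theta$.*

*(a) $\mathrm P_\theta(i\in B^\circ)>\mathrm P_\theta(i\in B)$ for every $i$.*

*(b) $\mathrm{FDR}_\theta(B^\circ)\le\alpha-\mathrm E_\theta\,\beta(\Psi)$. If $m_0<m/2$, then also $\mathrm{FDR}_\theta(B^\circ)\le5\alpha/8$.*

When $m_1$ is bounded, $\Psi$ is bounded in probability. The budget in (b) then stays bounded away from zero as $m\to\infty$, whereas the budget in (1) vanishes.

**Finite-sample guarantees.** These require no assumption on the algorithm, the side information or the sparsity.

**Theorem 3.** *For every $m$, $\varepsilon$ and $\mathcal A$, BEAT is valid and dominates BH. For $m\ge m_*$, the domination is strict for every $\theta$ and every hypothesis.*

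**Power.** Consider a sequence of problems with $m\to\infty$, $m_1\ge1$, and $\alpha,\varepsilon$ fixed. Let $\mu=\min_{i\in\Omega_1}\theta_i$, and let $m_{\rm st}=|\{i:\theta_i>\sqrt{\log m}\}|$ count the strong signals. Either of two conditions suffices.

- *Condition 1. Diverging strength.* $\mu\to\infty$, at any rate.
- *Condition 2. Constant strength.* $\liminf\mu>0$ and $m_1/\{1+\min(m_{\rm st},\log m)\}\to\infty$.

**Theorem 4.** *Suppose Condition 1 or Condition 2 holds, and $|A\cap\Omega_0|=o_P(m_1)$. Then the BEAT output satisfies*

$$|(A\cap\Omega_1)\setminus R|=o_P(m_1).$$

*Consequently, $\mathrm{Pow}_\theta(R)\ge\mathrm{Pow}_{\rho\theta}(\mathcal A)-o(1)$.*

Discovery thresholds are commonly defined through the sum of the FDR and the missed fraction (Abraham et al., 2024). Let $\mathcal S_m$ be any family of nonempty supports, such as unions of balls or tree nodes. Let $\Theta(\mathcal S_m,\mu_m)$ contain all $\theta$ whose support lies in $\mathcal S_m$ and whose nonzero entries are at least $\mu_m$.

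**Corollary 5.** *Assume that $\mu_m\to\infty$, or that $\liminf\mu_m>0$ and $\min_{S\in\mathcal S_m}|S|/\log m\to\infty$. Suppose some algorithm, valid or not, satisfies*

$$\sup_{\theta\in\Theta(\mathcal S_m,\mu_m)}\{\mathrm{FDR}_\theta(\mathcal A)+1-\mathrm{Pow}_\theta(\mathcal A)\}\to0 .$$

*Then, for every $c>1$, a valid procedure that dominates BH has power tending to one uniformly on $\Theta(\mathcal S_m,c\mu_m)$.*

In these regimes, exact FDR control and domination of BH together cost nothing in the discovery threshold, including its leading constant.

## 5. An Example on an Aggregation Tree

Withdrawing some BH rejections is unavoidable. Fix integers $s\ge2$ and $b\ge1$. Group hypotheses $2,\dots,m$ into $\lfloor(m-1)/s\rfloor$ known nodes of size $s$. Choose $b$ active nodes uniformly at random and give their members mean $\sqrt{2t\log m}$. Set $\theta_1=3z$, so that BH makes a discovery with probability tending to one. All other means are zero.

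**Theorem 6.** *In this model, fix $t$ with $1/s<t<(1+1/b)/s$.*

*(a) Every valid procedure that contains $B$ almost surely equals $B$ with probability tending to one. With probability tending to one, it finds no member of an active node.*

*(b) For sufficiently small $\varepsilon$, BEAT applied to thresholding of node sums finds every signal with probability tending to one.*

With one active node, retaining all BH rejections therefore at least doubles the required sample size.

## 6. Conclusion and Discussion

For independent Gaussian tests, an analyst need not risk validity or power in order to use side information. The guarantees in Theorem 3 are exact. By integration, they also hold under any prior on $\theta$.

The result establishes what is possible and is not yet a practical method. Its constants, including $m_*$, are far too large for numerical use. BEAT is randomized and is not monotone in the P-values. Theorem 4 also leaves open vanishing signal strengths, and the case of $O(\log m)$ signals in which a fixed fraction are strong and others have constant strength. Dependent statistics are not treated.

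Some restriction on the alternatives is necessary. Suppose a procedure dominates BH for all nonincreasing P-value densities. For any set $S$, make the P-values in $S$ uniform on $(0,|S|a)$. BH then rejects $S$ surely, so the procedure must do so too. Since $S$ is arbitrary, the procedure contains $B$ almost everywhere, and Theorem 6(a) applies to it.

## Appendix A. Proofs of Main Theorems

Throughout the appendices, $m\ge m_*$. We use the Chernoff bound $\mathrm P(S\le \mathrm ES/2)\le e^{-\mathrm ES/8}$ for sums $S$ of independent $[0,1]$-valued variables.

Let $\Psi_0=\sup_{x\ge0}\{N_0(x)-7x/24\}$. We have $\mathrm Ee^{N_0(j)/10}\le\exp\{j(e^{1/10}-1)/4\}$ and $(e^{1/10}-1)/4<7/240$. Markov's inequality and a union bound over integers $j$ give, uniformly in $m$ and $\theta$,

$$\mathrm P(\Psi_0>y)=O(e^{-y/10}). \qquad\text{Also}\quad \Psi\le m_1+\Psi_0+1. \tag{4}$$

Write $F=\mathrm{FDP}(B)$ and $\Gamma=pu/(u+\Psi+1)$. The next two lemmas are proved in Appendix B.

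**Lemma 7.** *The event $\mathcal E=\{V>\bar V(\beta(\Psi)/8)\}$ has probability at most $\frac38\mathrm E\beta(\Psi)$.*

**Lemma 8.** *If $m_0\ge m/2$, then $\mathrm E(F\Gamma)\ge6\gamma\,(\mathrm E\Gamma-m^{-2}/4)$.*

**Proof of Theorem 3.** Since $R\supseteq B^\circ$, domination follows from Lemma 2(a).

Adding a nonempty $A^+$ raises the FDP by at most $\min(1,V/u)$. If no move is drawn, then $B^\circ=B$ is disjoint from $A^+$, and the change is at most $\min(1,V/u)-Fu/(u+r)$. No move is drawn with probability at least $1/2$, independently of $(X,Z)$. Since $u+r\le\frac32(u+\Psi+1)$,

$$\mathrm{FDR}(R)-\mathrm{FDR}(B^\circ)\le \mathrm E\{p\min(1,V/u)\}-\tfrac13\mathrm E(F\Gamma),$$

where the integrands are zero when $p=0$.

Suppose $p>0$. If $\Psi>2Q$, then $\Psi-Q\ge(\Psi+1)/2$, so $p\le\beta(\Psi)/4$. If $\Psi\le2Q$ and $\mathcal E$ does not occur, then $V\le\bar V(\beta(2Q)/8)$, and (2) gives

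$$\frac Vu\le\frac{\gamma u}{u+Q+1}\le\frac{2\gamma u}{u+\Psi+1}.$$

Lemma 7 now yields

$$\mathrm{FDR}(R)-\mathrm{FDR}(B^\circ)\le\tfrac58\mathrm E\beta(\Psi)+2\gamma\,\mathrm E\Gamma-\tfrac13\mathrm E(F\Gamma).$$

If $m_0\ge m/2$, Lemma 8 bounds the right side by $\frac58\mathrm E\beta(\Psi)+m^{-2}/4\le \mathrm E\beta(\Psi)$. Lemma 2(b) then gives validity. If $m_0<m/2$, then $\mathrm{FDR}(R)\le5\alpha/8+e^{-C}+2\gamma\le\alpha$. ∎

**Proof of Theorem 4.** By passing to subsequences, it suffices to treat three cases, with $\mu_0>0$ fixed:

- (i) $\mu\to\infty$;
- (ii) $\mu\ge\mu_0$ and $m_1/\log m\to\infty$;
- (iii) $\mu\ge\mu_0$, $m_1\to\infty$, $m_1=O(\log m)$ and $m_{\rm st}=o(m_1)$.

*Step 1: Possible losses.* Only values in $(1,n_J]$ can be withdrawn, and every value at most one is rejected by BH. Thus an index in $A\setminus R$ either has $x_i\in(1,n_J]$ or belongs to a set $A^+$ that was not added. By (5) in Appendix B, uniformly in $\theta_i$,

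$$\mathrm P(1<x_i\le n_J)\le z-z_{n_J}\le(\log n_J)/z_{n_J}\to0 .$$

It remains to show, for each $\tau>0$, that $\limsup\mathrm P(u\ge\tau m_1,\ p<1)\le\tau$.

*Step 2: A bound on $\Psi$.* We choose deterministic integers $q\le m$ with $q=O(m_1)$ and $\limsup\mathrm P(\Psi>q)\le\tau$. In cases (i) and (ii), (4) allows $q=\min(m,Lm_1)$ for a large fixed integer $L$.

In case (iii), $z_{24m_1}\sim\sqrt{2\log m}$. With probability tending to one, all signals with $\theta_i\le\sqrt{\log m}$ therefore have $x_i>24m_1$. They then contribute at most $x/24$ to $N(x)$, so $\Psi\le m_{\rm st}+\Psi_0+1$. Take $q=m_{\rm st}+\lceil\sqrt{m_1}\rceil$.

Put $\delta=\beta(2q)/8$. Then $\log(1/\delta)$ is $O(m_1)$ in case (i), and $o(m_1)$ in cases (ii) and (iii).

*Step 3: $\bar V(\delta)=o_P(m_1)$.* In case (i), fix $l\ge1$. Each signal has $\mathrm P(Y_i\le l)\le\Phi(l-\varepsilon\mu)\to0$, so $c_l=o_P(m_1)$. For $c_l<v\le|A|$,

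$$\mathrm P\{\mathrm{Bin}(v,\Phi(l))\le c_l\}\le2^{|A|}e^{-(v-c_l)l^2/2}.$$

Hence

$$\bar V(\delta)\le c_l+2l^{-2}\{\log(3/\delta)+(|A|+l)\log2\}.$$

Since $|A|\le m_1+o_P(m_1)$ and $l$ is arbitrary, the claim follows.

In cases (ii) and (iii), fix $\zeta>0$. Choose $l$ so negative that $\Phi(l-\varepsilon\mu_0)\le\zeta\Phi(l)$. With probability tending to one, $c_l\le3\zeta\Phi(l)m_1$. For every $v\ge6\zeta m_1$, the binomial probability is then at most $e^{-v\Phi(l)/8}$, which is eventually below $2^{-|l|}\delta/3$. Thus $\bar V(\delta)\le6\zeta m_1$.

*Step 4: Addition.* On $\{u\ge\tau m_1\}$, the right side of (2) is at least a fixed positive multiple of $m_1$. By Step 3, $Q\ge q$ there, outside an event of vanishing probability. If also $\Psi\le q$, then $p=1$. This proves the first assertion. The second follows by bounded convergence, since $X'\sim\mathrm N(\rho\theta,I_m)$. ∎

**Proof of Corollary 5.** Take $\rho=1/c$ and any sequence $\theta\in\Theta(\mathcal S_m,c\mu_m)$. Then $\rho\theta\in\Theta(\mathcal S_m,\mu_m)$, so $\mathrm{FDP}(A)\to0$ in probability. Hence $V\le m_1\mathrm{FDP}(A)/\{1-\mathrm{FDP}(A)\}=o_P(m_1)$. Apply Theorems 3 and 4. The sequence was arbitrary, so the convergence is uniform. ∎

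**Proof of Theorem 6.** (a) Let $\tilde R\supseteq B$ be valid. Let $\mathrm P_*$ be the law in which $\theta_1=3z$ is the only signal. By (7) in Appendix B, $\mathrm P_*(1\notin B)\le a/4$. If $1\in B$ and $\tilde R\ne B$, the FDP increases by at least $1/\{r(r+1)\}$. Validity and (1) give

$$\mathrm E_*\frac{I(1\in B,\ \tilde R\ne B)}{(r\vee1)(r+1)}\le\frac{5a}4 .$$

By (4), $\mathrm P_*(r>J)=o(1/m)$. Therefore $\mathrm P_*(\tilde R\ne B)=O(m^{-1}\log^4m)$.

Let $\mathcal L$ be the likelihood ratio of the tree model to $\mathrm P_*$. It averages products of $b$ node likelihood ratios. Condition on the set of active nodes. An active node has likelihood ratio $m^{st+o_P(1)}$, and that of an inactive node has mean one. The fraction of $b$-sets containing exactly $j$ active nodes is $O(m^{-j})$. Given the data on active nodes, the mean of $\mathcal L$ is thus at most $m^{b(st-1)+o_P(1)}$.

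Since $b(st-1)<1$, Markov's inequality gives $\mathrm P(\mathcal L>m^{1-c})\to0$ for some $c>0$. Hence

$$\mathrm P(\tilde R\ne B)\le o(1)+m^{1-c}\,\mathrm P_*(\tilde R\ne B)\to0 .$$

Finally, $r=O_P(1)$ by (4), while $t<1$ implies that $x_i\to\infty$ in probability on the active nodes. So $B$ misses them.

(b) Choose $\varepsilon$ and $t'$ with $1<t'<\rho^2st$. Let $\mathcal A$ return the members of every node whose sum exceeds $\sqrt{2st'\log m}$. With probability tending to one, it returns exactly the active nodes. Since $m_1$ is bounded, Theorem 4 shows that BEAT finds all their members. Hypothesis 1 is rejected whenever $x_1\le1$. ∎

## Appendix B. Proofs of Lemmas

Let $\lambda=\Phi'/\bar\Phi$ be the Gaussian hazard. It is increasing, it satisfies $y\le\lambda(y)\le y_++1$, and $\lambda(y)/y$ decreases for $y>0$. Differentiation gives

$$\frac{dz_x}{d\log x}=-\frac1{\lambda(z_x)},\qquad\text{so}\qquad z-z_x\le\frac{\log x}{z_x}\quad(1\le x\le2n_J). \tag{5}$$

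The density of $x_i$ is $af_i$, where $f_i(x)=\exp(\theta_iz_x-\theta_i^2/2)$ is nonincreasing. Put $g_i=\theta_i/\lambda(z)$. By (3), $\lambda(z)/2\le\lambda(z_x)\le\lambda(z)$ on $[1,2n_J]$. Therefore

$$(y/x)^{g_i}\le f_i(x)/f_i(y)\le(y/x)^{2g_i}\qquad(1\le x\le y\le2n_J). \tag{6}$$

Call $i$ *extreme* if $\theta_i>3z$. All other indices have $g_i\le3$. Let $\mathcal X$ be the event that some extreme index has $x_i>1$. Since $\bar\Phi(2z)\le e^{-3z^2/2}\bar\Phi(z)$,

$$\bar\Phi(2z)\le a/4,\qquad \mathrm P(\mathcal X)\le m_1a/4. \tag{7}$$

**Proof of Lemma 2(a).** Fix $(\psi,k)$, a pattern $\sigma$ and $i=i_j$. Put $\bar g=n^{-1}\sum_{h\ne j}g_{i_h}$. The events $U_{\sigma,j}$ and $L_{\sigma,j}$ are translates of $W_\sigma$, and the cells $I_1,\dots,I_d$ lie in $((1-\eta)n,n]$.

The upper translation multiplies $x_i$ by at most $1+2\eta$ and divides each other value in $D$ by at least $e^{1/n}$. The lower translation divides $x_i$ by at least $M$ and multiplies each other value in $D$ by at most $e^{2/n}$. By (6),

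$$\frac{\mathrm P(U_{\sigma,j})}{\mathrm P(W_\sigma)}\ge e^{\bar g-4\eta g_i},\qquad \frac{\mathrm P(L_{\sigma,j})}{\mathrm P(W_\sigma)}\ge M^{g_i}e^{-4\bar g}.$$

If the first lower bound is below $1/2$, then $\bar g<4\eta g_i$ and $g_i>(\log2)/(4\eta)>4$. Since $M\ge1/(2\eta)$, the second is then at least $(Me^{-16\eta})^{g_i}\ge M^2$. Both events have positive probability, so in all cases

$$2\,\mathrm P(U_{\sigma,j})+M^{-2}\,\mathrm P(L_{\sigma,j})>\mathrm P(W_\sigma).$$

Multiply by $w$ and sum over all $(\psi,k,\sigma,j)$ with $i_j=i$. The left side becomes the probability that $i$ is added. The right side becomes the probability that it is withdrawn. ∎

**Proof of Lemma 2(b).** Fix $\psi$. For a pattern $\sigma$, let $v$ and $k_0$ count the nulls in $D$ and $K$. Define

$$S_\psi=\sum_{k=0}^{2\psi}\kappa^k\sum_{\sigma:|K|=k}\mathrm P(W_\sigma)\frac vn .$$

In Steps 1–3 we omit the common factor $2^{-\psi}/(32n)$ from the move probabilities.

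*Step 1: Withdrawals.* A withdrawal changes the FDP by at most $k_0/(k\vee1)-v/n$. To control the first term, take a pattern with $k\ge1$, a null $l\in K$ and $j\in[d+1]$. Remove $l$ from $K$ and insert it at position $j$ of the sequence. This gives a pattern $\sigma'$ with $|K'|=k-1$ and a marked null position. The correspondence is a bijection.

Compare the factors of $\mathrm P(W_\sigma)$ and $\mathrm P(W_{\sigma'})$:

- The factor for $l$ changes from $ka$ to $\eta a$.
- Later entries move to lower cells, so their factors do not decrease.
- The distribution functions are concave, so the other members of $K$ together retain at least a fraction $(1-1/k)^{k-1}\ge e^{-1}$.
- The quiet indices are unchanged.

Thus $\mathrm P(W_\sigma)\le(ek/\eta)\mathrm P(W_{\sigma'})$. Summing over the bijection gives

$$\sum_{|K|=k}\mathrm P(W_\sigma)\frac{k_0}k\le\frac e{\eta(d+1)}\sum_{|K'|=k-1}\mathrm P(W_{\sigma'})\,v(\sigma').$$

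Since $d+1\ge n/2$, withdrawals contribute at most $(2e\kappa/\eta-1)S_\psi\le-0.8S_\psi$.

*Step 2: Lower moves.* Adding a signal cannot raise the FDP. If $i_j$ is null, the increase is at most $1/(k+1)$. In that case $\mathrm P(L_{\sigma,j})\le \mathrm P(W_\sigma)$, because the densities are nonincreasing. Moreover,

$$\frac v{M^2(k+1)}\le\frac4M\cdot\frac vn\le8\eta\,\frac vn .$$

So lower moves contribute at most $8\eta S_\psi$.

*Step 3: Upper moves with no extreme index in $D$.* Write $\mathrm P(U_{\sigma,j})=\mathrm P(W_\sigma)G\xi_j$, where

$$G=\prod_{h=1}^d\frac{\mathrm P(x_{i_h}\in I_h-1)}{\mathrm P(x_{i_h}\in I_h)},\qquad \xi_j=\frac{\mathrm P(x_{i_j}\in I_0)}{\mathrm P(x_{i_j}\in I_j-1)} .$$

All these intervals lie above $6n/7$, and the shift from $I_j-1$ to $I_0$ is at most $1.5\eta n$. By (6), $G\le e^7$ and $\xi_j\ge(1+1.75\eta)^{-6}\ge1-11\eta$. For nulls, $\xi_j=1$.

Adding a null raises the FDP by $(n-v-k_0)/\{n(n-1)\}$. Adding a signal lowers it by $(v+k_0)/\{n(n-1)\}$. Weighted by $\xi_j$ and summed over $j$, these changes are at most

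$$\frac{v(n-v)-(d-v)v(1-11\eta)}{n(n-1)}\le\frac{v(k+11\eta n)}{n(n-1)}\le13\eta\,\frac vn .$$

These moves therefore contribute at most $26e^7\eta S_\psi\le0.03S_\psi$.

An upper move with an extreme index in $D$ acts only on $\mathcal X$. All such moves together raise the FDR by at most $\mathrm P(\mathcal X)$. Combining this with (1) and Steps 1–3,

$$\alpha-\mathrm{FDR}(B^\circ)\ge m_1a-\mathrm P(\mathcal X)+\sum_{\psi=0}^J\frac{2^{-\psi}S_\psi}{64n_\psi}. \tag{8}$$

If $m_0<m/2$, the right side is at least $3\alpha/8\ge\beta(0)$, which proves both claims. Assume now that $m_0\ge m/2$.

*Step 4: A lower bound on $S_\psi$.* On $\{\Psi=\psi\}\setminus\mathcal X$, put $K=B$, $k=r\le2\psi$, $\Lambda=\{l:k<x_l\le2n\}$ and $\ell=|\Lambda|$. Three facts hold.

- We have $k+\ell\le2n/3+\psi\le n-1$, so $\ell<d$.
- The $h$th smallest value in $\Lambda$ lies in $(h,2n]$ for every $h$, by maximality of $r$. Call this event $E_\Lambda$. In particular, $\Lambda$ has no extreme index.
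- The remaining indices are quiet. Their $h$th smallest value exceeds $2n$ and is at least $3(h-\psi)$, so it exceeds $n+h$.

By independence, $\mathrm P(\Psi=\psi,\mathcal X^c)$ is at most the sum, over such pairs $(K,\Lambda)$, of

$$\pi(K,\Lambda)=\mathrm P(x_l\le k\text{ for all }l\in K)\;\mathrm P(E_\Lambda)\;\mathrm P\{(K\cup\Lambda)^c\text{ is quiet}\}.$$

The region $E_\Lambda$ has volume at most $(2n)^\ell$. Using (6) and $(2n)^\ell/\ell!\le e^{2n}$,

$$\mathrm P(E_\Lambda)\le(2na)^\ell\prod_{h=1}^\ell(2n/h)^6\prod_{l\in\Lambda}f_l(2n)\le e^{14n}\,\ell!\,a^\ell\prod_{l\in\Lambda}f_l(2n).$$

Consider the patterns with this $K$ whose first $\ell$ entries enumerate $\Lambda$ and whose remaining entries are null. There are $\ell!$ enumerations, and each $l\in\Lambda$ falls in its cell with probability at least $\eta af_l(2n)$. Each remaining entry has at least $m_0-n\ge m/4$ choices and cell probability $\eta a$. A subset of a quiet set is quiet. These patterns therefore satisfy

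$$\sum_\sigma\mathrm P(W_\sigma)\ge e^{-14n}(\eta\alpha/4)^n\,\pi(K,\Lambda).$$

Each has $v\ge1$ and arises from at most $n$ pairs $(K,\Lambda)$. Hence

$$S_\psi\ge n^{-2}e^{-14n}(\eta\alpha\kappa/4)^n\,\mathrm P(\Psi=\psi,\mathcal X^c).$$

*Step 5: The budget.* Since $128\cdot2^\psi n^3\le e^n$, the definition of $C$ gives

$$\frac{2^{-\psi}S_\psi}{64n}\ge2e^{-C(\psi+1)}\,\mathrm P(\Psi=\psi,\mathcal X^c).$$

Let $T=\mathrm E\{e^{-C(\Psi+1)}I(\Psi\le J)\}$. By (7) and (8),

$$\alpha-\mathrm{FDR}(B^\circ)\ge m_1a/2+2T .$$

By (3), $\mathrm E\beta(\Psi)\le T+m^{-2}$. It remains to check that $m_1a/2+T\ge m^{-2}$. For $m_1\ge1$, this follows from (3). For $m_1=0$, the event $\{\Psi=0\}$ agrees almost surely with the event that BH at level $3\alpha$ rejects nothing. By (1), it has probability $1-3\alpha\ge1/4$. Thus $T\ge e^{-C}/4\ge m^{-2}$. ∎

**Proof of Lemma 7.** Condition on $X'$, which fixes $A$ and $V$. The null contribution to $c_l$ is $\mathrm{Bin}(V,\Phi(l))$. If $V>\bar V(\delta)$, then for some $l$ this binomial distribution function, evaluated at that contribution, is at most $2^{-|l|}\delta/3$. A union bound gives

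$$\mathrm P\{V>\bar V(\delta)\mid X'\}\le\delta .$$

Given $X'$, the event $\{V>\bar V(\delta)\}$ is increasing in $Y$, and $\{\Psi\le\psi\}$ is decreasing. Under a product measure, an increasing event and a decreasing event are nonpositively correlated (Harris, 1960). Hence

$$\mathrm P\{V>\bar V(\delta),\ \Psi\le\psi\}\le\delta\,\mathrm P(\Psi\le\psi).$$

Treating the two terms in the definition of $\beta$ separately,

$$\mathrm P(\mathcal E)\le\frac{m^{-2}}8+\frac18\sum_{\psi\ge0}e^{-C(\psi+1)}\mathrm P(\Psi\le\psi)\le\frac{m^{-2}}8+\frac14\mathrm Ee^{-C(\Psi+1)}\le\frac38\mathrm E\beta(\Psi).\qquad∎$$

**Proof of Lemma 8.** Let $E=\{i\in\Omega_0:x_i\le J\}$. For $i\in\Omega_0$ and $j\in[J]$, define

$$H_i(j)=\mathrm P(x_i\le j\mid X_i',\,x_i\le J),\qquad \omega_i=\min_{j\in[J]}\frac{JH_i(j)}j\in[0,1],\qquad \omega=\sum_{i\in E}\omega_i .$$

*Step 1: The size of $\omega$.* Given $X_i'$, a null $X_i$ is $\mathrm N(\rho X_i',\varepsilon^2)$. Therefore

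$$\log\frac{JH_i(j)}j=\int_{z_J}^{z_j}\Big\{\lambda(y)-\frac1\varepsilon\lambda\Big(\frac{y-\rho X_i'}\varepsilon\Big)\Big\}\,dy .$$

Put $\Delta=z-z_J$. By (3) and (5), $\Delta/\varepsilon\le1/6$. For $i\in E$ we have $X_i\ge z_J$, so on the range of integration

$$y-\rho X_i'\le\varepsilon^2y+\Delta+\varepsilon|Z_i| .$$

The integrand is thus at least $-\Delta/\varepsilon^2-(|Z_i|+1)/\varepsilon$. It follows that

$$\omega_i\ge1+\log\omega_i\ge1-\tfrac1{36}-\tfrac16(|Z_i|+1).$$

Since $Z_i$ is independent of $\{i\in E\}$, we get $\mathrm E(\omega_i\mid i\in E)\ge1/2$. Hence $\mathrm E\omega\ge\alpha J/4$. The terms $\omega_iI(i\in E)$ are independent. By the Chernoff bound and (3), with probability at least $1-m^{-2}/4$,

$$\omega\ge\alpha J/8\qquad\text{and}\qquad N_0(j)\ge\alpha j/4\quad\text{for all integers }J\le j\le m. \tag{9}$$

*Step 2: The case $r\ge J$.* Under (9), $F=N_0(r)/r\ge\alpha/4\ge6\gamma$.

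*Step 3: The case $r<J$.* Let $\mathcal F$ be generated by $X'$, the set $E$, and all $x_i$ with $i\notin E$. It determines $\omega$, the event $\{r<J\}$ and, on that event, $A^+$. Given $\mathcal F$, the values $x_i$, $i\in E$, are independent with distribution functions $H_i$.

For $i\in E$, let $r_i$ be the BH count after $x_i$ is set to zero. It does not depend on $x_i$. On $\{r<J\}$ we have $1\le r_i<J$, because the counts $N(j)$ for $j\ge J$ are unchanged. Also, $i\in B$ exactly when $x_i\le r_i$, and then $r=r_i$. Therefore

$$F=\sum_{i\in E}\frac{I(x_i\le r_i)}{r_i}.$$

Fix $\mathcal F$ and all values except $x_i$, and write $\mathrm E_i$ for expectation over $x_i$. Lowering $x_i$ raises $Y_i$, so every $q$ satisfying (2) still satisfies it. It leaves $u$ unchanged and raises $\Psi$ by at most one. Thus $\Gamma$ retains at least a fraction $e^{-C'}/2$ of its value. The conditional mean of $\Gamma$ on $\{x_i\le r_i\}$ is therefore at least $e^{-C'}/2$ times its conditional mean on the complement. Consequently,

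$$\mathrm E_i\Big\{\frac{I(x_i\le r_i)}{r_i}\Gamma\Big\}\ge\frac{e^{-C'}}2\cdot\frac{H_i(r_i)}{r_i}\,\mathrm E_i\Gamma\ge\frac{e^{-C'}\omega_i}{2J}\,\mathrm E_i\Gamma .$$

Average over the other values and sum over $i\in E$. On the $\mathcal F$-measurable event $\{r<J,\ \omega\ge\alpha J/8\}$, this gives

$$\mathrm E(F\Gamma\mid\mathcal F)\ge\frac{\alpha e^{-C'}}{16}\,\mathrm E(\Gamma\mid\mathcal F)=6\gamma\,\mathrm E(\Gamma\mid\mathcal F).$$

Combining Steps 2 and 3 with (9) and $0\le\Gamma\le1$ proves the lemma. ∎
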